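# Optimal-Rate Stabilization of Interval Observers for Asymptotically Linear Systems via Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the mixed-monotone interval observer of a bounded Jacobian discrete-time system can be stabilized by any controller at all. We give an exact answer for asymptotically linear plants with unconstrained inputs, for almost every input matrix that makes the linearization at infinity controllable. The optimal exponential rate is the largest of three spectral radii, determined by the linearizations at the origin and at infinity. Once the decomposition used by the observer is fixed, the nonlinearity in between has no effect on this rate, even with a single input. This yields a necessary and sufficient separation principle. The rate is approached in the mean by a randomized controller that reads only the interval bounds, and in the worst case by a deterministic controller that also reads the current measurement. Counterexamples show that "almost every" cannot be removed, and that randomization can be necessary without the current measurement.

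## I. Introduction

An interval observer encloses the state of an uncertain plant in a box. A controller that drives the box to the origin therefore regulates the plant and certifies that it has done so. This approach was developed for continuous-time systems in [4]. For linear positive systems, see [5].

For bounded Jacobian discrete-time systems, the work in [1] combines the mixed-monotone observer of [2] with a dynamic controller. It first selects an observer gain that makes the width of the box stable for all inputs, and then selects the control gains. The observer designs in [1]–[3] rely on a linear comparison system built from worst-case slopes, so they give only sufficient conditions for the observer itself. The nonlinear separation principle in [6] similarly starts from a contracting observer.

However, the input moves the box, and the growth of the width depends on where the box is. This is a set-valued form of the dual effect [7], and it raises the question of which observers feedback can stabilize. Inputs have been used to shrink set-valued estimates of linear plants [8]. Dither is a classical way to narrow the effective sector of a nonlinearity [9], [10], and common noise can synchronize order-preserving systems [11]. We borrow the idea of averaging from these works. To our knowledge, no necessary and sufficient condition has been given for stabilizing the observer in [1].

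*Contributions.* For asymptotically linear plants, we prove a lower bound on the decay rate that holds for every controller (Theorem 1). The bound is exact for almost every input matrix that makes the linearization at infinity controllable (Theorem 2). In that case, stabilizability with switched observer gains reduces to a linear stabilizability test and two linear programs (Corollary 1). The main tool is that a scalar dither along almost any line averages out *any* sublinear Lipschitz map, with no periodic, monotone or Lur'e structure (Lemma 3).

We also show that exceptional input matrices exist, and that some smooth plants can be stabilized by a strictly causal controller only if it randomizes (Theorem 3). An advantage of randomization among memoryless policies appears in [12]. Ours holds against deterministic controllers with unlimited memory.

## II. Preliminaries

*Notation.* Inequalities and $|\cdot|$ are entrywise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\rho$ the spectral radius, $\mathbf 1$ the all-ones vector and $e_j$ a standard basis vector. A matrix is Schur if $\rho<1$. The index $\star$ stands for either $0$ or $\infty$.

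A box $z=[\underline x,\overline x]$ has center $c$, width $\varepsilon=\overline x-\underline x$ and size $\|z\|\triangleq\max\{\|\underline x\|,\|\overline x\|\}$. For every $x\in z$,

$$\|x\|\le\|z\|\le\|x\|+\|\varepsilon\|,\qquad \|x-c\|\le\tfrac12\|\varepsilon\|\le\|z\|.\tag{1}$$

**Definition 1 (Jacobian Sign-Stability).** A differentiable map $\mu:\mathbb R^n\to\mathbb R^p$ is Jacobian sign-stable (JSS) if, for each $i$, there is a diagonal matrix $S_i$ with diagonal entries $\pm1$ such that $J_{\mu_i}(x)S_i\ge0$ for all $x$.

**Proposition 1 (Tight Bounds [2, Proposition 4 and Lemma 3]).** *Let $\mu$ be JSS with $|J_\mu|\le F_\mu$. On a box, $\mu_i$ attains its maximum at $c+S_i\varepsilon/2$ and its minimum at $c-S_i\varepsilon/2$. The vector $\delta^\mu(c,\varepsilon)$ of differences between these values satisfies $0\le\delta^\mu\le F_\mu\varepsilon$.*

We write $\hat\mu(c,\varepsilon)$ for the vector of midpoints of these values.

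## III. Problem Formulation

***System Assumptions.*** Consider the plant

$$x_{k+1}=f(x_k)+Bu_k+Ww_k,\qquad y_k=g(x_k)+Du_k+Vv_k,\tag{2}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^l$. The initial state lies in a known box $z_0$. The noises lie in known boxes with centers $\hat w,\hat v$ and widths $\delta_w,\delta_v$. Let $\Delta$ be the larger of the sizes of the two noise boxes.

**Assumption 1.** The maps $f,g$ are $C^1$ on $\mathbb R^n$ with bounded Jacobians, and $f(0)=0$. Decompositions $f(x)=Ax+\phi(x)$ and $g(x)=Cx+\psi(x)$, with $\phi,\psi$ JSS, are fixed.

**Assumption 2 (Asymptotic Linearity).** There are matrices $A_\infty,C_\infty$ such that $f(x)-A_\infty x$ and $g(x)-C_\infty x$ are $o(\|x\|)$ as $\|x\|\to\infty$.

Assumption 2 covers every bounded perturbation of a linear plant, including the example in [1]. Both assumptions hold throughout. We put $A_0\triangleq J_f(0)$ and $C_0\triangleq J_g(0)$.

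Written in terms of centers and widths, the interval framer of [1] is

$$\begin{aligned}c_{k+1}&=(A-L_kC)c_k+\hat\phi(c_k,\varepsilon_k)-L_k\hat\psi(c_k,\varepsilon_k)+W\hat w+L_k(y_k-Du_k-V\hat v)+Bu_k,\\ \varepsilon_{k+1}&=\mathcal E_{L_k}(c_k,\varepsilon_k)+d_{L_k},\end{aligned}\tag{3}$$

where

$$\mathcal E_L(c,\varepsilon)\triangleq|A-LC|\varepsilon+\delta^\phi(c,\varepsilon)+|L|\delta^\psi(c,\varepsilon),\qquad d_L\triangleq|W|\delta_w+|LV|\delta_v .$$

For every input and gain, $x_k\in z_k$ implies $x_{k+1}\in z_{k+1}$ [1, Proposition 3].

The gain $L_k$ is chosen from a nonempty compact set $\mathcal L$ that is a Cartesian product of sets of rows. A singleton gives the constant gain of [1].

**Definition 2 (Controllers).** Let $\omega_0,\omega_1,\dots$ be independent and uniform on $[0,1]$. A *strictly causal* controller selects $(u_k,L_k)$ as a measurable function of the known boxes, of $y_0,\dots,y_{k-1}$ and of $\omega_0,\dots,\omega_k$. A *causal* controller may also use $g(x_k)+Vv_k$, which is $y_k$ when $D=0$. A controller is *deterministic* if it does not use the $\omega_j$.

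The controller in [1] is deterministic and strictly causal. We allow $w_k,v_k$ to depend on $\omega_0,\dots,\omega_{k-1}$, and write $\mathbb E_k$ for expectation conditional on these variables.

**Definition 3 (Rate).** A controller *stabilizes the framer with rate* $\lambda\in(0,1)$ if there is a constant $\kappa$ such that

$$\mathbb E\|z_k\|\le\kappa\,(\lambda^k\|z_0\|+\Delta),\qquad k\ge0,\tag{4}$$

for all initial boxes, all $x_0\in z_0$, all noise boxes and all admissible noises.

For a deterministic controller, (4) is a worst-case exponential input-to-state stability bound.

**Problem 1.** Determine when the framer (3) can be stabilized, and find the infimum of the achievable rates.

## IV. Proposed Control Design

The answer is expressed through the nonnegative matrices

$$M_\star(L)\triangleq|A-LC|+|A_\star-A|+|L|\,|C_\star-C|,\qquad\star\in\{0,\infty\},$$

and the number

$$\lambda^*\triangleq\max\{\rho_0,\rho_\infty,\rho_c\},\qquad\rho_\star\triangleq\min_{L\in\mathcal L}\rho(M_\star(L)),\qquad\rho_c\triangleq\min_K\rho(A_0+BK).$$

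By pole placement, $\rho_c$ is the largest modulus of an uncontrollable eigenvalue of $(A_0,B)$, or zero if there is none. Both $M_0(L)$ and $M_\infty(L)$ are entrywise at most the usual comparison matrix

$$\overline M(L)\triangleq|A-LC|+F_\phi+|L|F_\psi .$$

The argument has three steps.

**(i) Linearizing the Framer.** Very small and very large boxes evolve almost linearly. This limits every controller.

**(ii) Averaging the Nonlinearity.** Under a suitable dither, the expected width of a box of intermediate size evolves like the width of a very large box.

**(iii) Closing the Loop.** The controller dithers until the box is thin and then steers it to the origin in $n$ steps.

Fix $\Lambda\ge1$ that bounds the Lipschitz constant of $f$ and $\|\overline M(L)\|$ on $\mathcal L$. Put $\ell\triangleq1+\max_{\mathcal L}\|L\|$. The letter $\kappa$ denotes constants independent of the initial data and the noise. Proposition 1, (1) and (2) give

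$$\|\varepsilon_{k+1}\|\le\Lambda\|\varepsilon_k\|+\kappa\Delta,\qquad\|z_{k+1}\|\le\kappa(\|z_k\|+\|u_k\|+\Delta).\tag{5}$$

### A. Interval Framers at Zero and at Infinity

Define the Lipschitz remainders and their bounds

$$b_\star(x)\triangleq\begin{bmatrix}f(x)-A_\star x\\ g(x)-g(0)-C_\star x\end{bmatrix},\qquad\beta_\star(s)\triangleq\max_{\|x\|\le s}\|b_\star(x)\|.$$

Then $\beta_\star(s)=o(s)$ as $s\to\star$.

**Lemma 1 (Width Identity).** *Let $S_1,\dots,S_{n+l}$ be the sign matrices of the stacked map $(\phi,\psi)$. Then*

$$\mathcal E_L(c,\varepsilon)=M_\star(L)\varepsilon+\begin{bmatrix}I&|L|\end{bmatrix}r,\qquad r_i=b_{\star,i}(c+S_i\varepsilon/2)-b_{\star,i}(c-S_i\varepsilon/2).\tag{6}$$

*In particular, $\|\mathcal E_L(c,\varepsilon)-M_\star(L)\varepsilon\|\le2\ell\beta_\star(\|z\|)$ for $L\in\mathcal L$.*

*Proof.* The stacked map is $\mu(x)=\mu(0)+Hx+b_\star(x)$, where $H$ stacks $A_\star-A$ and $C_\star-C$. The entry $H_{ij}$ is the limit of $(\mu_i(te_j)-\mu_i(0))/t$ as $t\to\star$. Hence the $i$-th row of $H$ satisfies $H_iS_i=|H_i|$. Proposition 1 now gives $\delta^\mu=|H|\varepsilon+r$. ∎

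The next property of families with independent rows is known, see [13]. We include a short proof.

**Lemma 2.** *For each $\star$ there is a nonzero $p\ge0$ with $M_\star(L)p\ge\rho_\star p$ for all $L\in\mathcal L$.*

*Proof.* For $\eta>0$ let $G(p)=\min_LM_\star(L)p+\eta\mathbf 1$, with the minimum taken entrywise. Apply Brouwer's theorem to $G/\mathbf 1^\top G$ on the probability simplex. This gives $p_\eta>0$ and a scalar $a_\eta$ with $G(p_\eta)=a_\eta p_\eta$.

Row $i$ of $M_\star(L)$ depends only on row $i$ of $L$, so one $L_\eta\in\mathcal L$ attains all the minima. Thus $M_\star(L_\eta)p_\eta\le a_\eta p_\eta$, which implies $a_\eta\ge\rho_\star$. It follows that $M_\star(L)p_\eta+\eta\mathbf 1\ge\rho_\star p_\eta$ for every $L$. Take a limit point as $\eta\to0$. ∎

**Theorem 1 (Limit of Feedback).** *Under Assumptions 1–2, and for every $B$, a causal controller, randomized or not, can stabilize the framer with rate $\lambda$ only if $\lambda\ge\lambda^*$.*

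*Proof.* Take $\Delta=0$, $x_0=0$ and $z_0=[-sp,sp]$, where $p$ comes from Lemma 2 and $\|p\|=1$. Fix $k$. Write $o_P(s)$ for a random quantity which, divided by $s$, tends to zero in probability as $s\to\star$.

By (4) and Markov's inequality, $\Pr(\|z_j\|>as)\le\kappa/a$ for every $a>0$. Hence $\beta_\star(\|z_j\|)=o_P(s)$. Lemmas 1 and 2 give

$$\varepsilon_k=M_\star(L_{k-1})\cdots M_\star(L_0)\,2sp+o_P(s)\ \ge\ 2s\rho_\star^kp+o_P(s).$$

By (1), $\liminf_{s\to\star}\mathbb E\|z_k\|/s\ge\rho_\star^k$. Therefore $\rho_\star^k\le\kappa\lambda^k$ for all $k$, and $\rho_\star\le\lambda$.

If $\rho_c>0$, take a nonzero complex row vector $q$ with $qB=0$, $qA_0=\zeta q$ and $|\zeta|=\rho_c$. Choose a real unit vector $p$ with $qp\ne0$, and start from the one-point box $\{sp\}$. As $s\to0$, the same remainder estimate gives $qx_k=s\zeta^kqp+o_P(s)$. Hence $\rho_c^k|qp|\le\|q\|_1\kappa\lambda^k$ for all $k$, and $\rho_c\le\lambda$. ∎

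### B. Averaging and Steering

**Definition 4 (Averaging Direction).** A vector $\theta\in\mathbb R^n$ is *averaging* if, for all $R,\eta>0$, there is a real random variable $t$ with finitely many values such that

$$\big\|\mathbb E\,[\,b_\infty(x+t\theta)-b_\infty(x'+t\theta)\,]\big\|\le\eta\qquad\text{whenever }\|x\|,\|x'\|\le R.$$

This property depends only on $f$ and $g$. It asks a dither along one line to flatten the remainder in all $n$ directions.

**Lemma 3 (Averaging).** *Lebesgue-almost every $\theta\in\mathbb R^n$ is averaging.*

*Proof.* For $t=1,2,\dots$, set

$$H_t(\theta,x)\triangleq b_\infty(x+t\theta)-b_\infty(t\theta).$$

Since $\|H_t(\theta,x)\|\le\kappa\|x\|$, this sequence is bounded in $L^2(\gamma;\mathbb R^{n+l})$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^{2n}$.

Let $\chi\in C_c^\infty(\mathbb R^{2n})$. Translating $\theta$ in the first term of $H_t$ gives

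$$\iint\chi H_t\,d\theta\,dx=\iint\big[\chi(\theta-x/t,x)-\chi(\theta,x)\big]\,b_\infty(t\theta)\,d\theta\,dx .$$

The bracket is $O(1/t)$ and vanishes outside a fixed compact set. On that set, $b_\infty(t\theta)=o(t)$ uniformly. So the integral tends to zero. Test functions are dense in $L^2(\gamma)$, and a test function times the Gaussian density is again a test function. Hence $H_t\to0$ weakly.

By Mazur's lemma, there are finite convex combinations $G_j$ of the $H_t$ that tend to zero in norm. Passing to a subsequence, they tend to zero almost everywhere. By Fubini's theorem, for almost every $\theta$ we have $G_j(\theta,x)\to0$ for almost every $x$.

Fix such a $\theta$. The functions $G_j(\theta,\cdot)$ have a common Lipschitz constant, so they tend to zero uniformly on bounded sets. Take the convex weights of $G_j$ as the law of $t$. The expectation in Definition 4 is then $G_j(\theta,x)-G_j(\theta,x')$, whose norm is at most $\eta$ for large $j$. ∎

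The dither can carry the box far away. To bring it back we use a standard fixed-point argument, as in [14].

**Lemma 4 (Steering).** *Let $(A_\infty,B)$ be controllable. There is a Borel map $U:\mathbb R^n\to\mathbb R^{mn}$ with $\|U(x)\|\le\kappa(1+\|x\|)$ such that the inputs $U(x)$ take the noise-free plant from $x$ to $0$ in $n$ steps.*

*Proof.* Let $\mathcal R$ be a right inverse of $[A_\infty^{n-1}B\ \cdots\ B]$, and apply the inputs $\mathcal Rp$ with $p\in\mathbb R^n$. The final state is $p+E(x,p)$, where

$$E(x,p)=A_\infty^nx+\sum_{j<n}A_\infty^{n-1-j}\big(f(x_j)-A_\infty x_j\big).$$

We have $\|x_j\|\le\kappa(\|x\|+\|p\|)$. Assumption 2 therefore gives $\|E(x,p)\|\le\kappa_1(1+\|x\|)+\|p\|/2$ for some $\kappa_1$. So the continuous map $p\mapsto-E(x,p)$ sends the ball of radius $2\kappa_1(1+\|x\|)$ into itself, and it has a fixed point there. The lexicographically smallest such point $p(x)$ is a Borel function of $x$. Put $U(x)=\mathcal Rp(x)$. ∎

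### C. Control Design and Separation Principle

**Assumption 3.** The pair $(A_\infty,B)$ is controllable, and the range of $B$ contains an averaging direction $\theta=B\bar u$.

By Lemma 3, for given $f,g$ the second condition holds for almost every $B\in\mathbb R^{n\times m}$, including when $m=1$. It holds for every $B$ of rank $n$.

**Theorem 2 (Optimal Rate).** *Under Assumptions 1–3, the framer can be stabilized with any rate $\lambda\in(\lambda^*,1)$ by each of the following:*

*(a) a randomized strictly causal controller that reads only the boxes $z_k$;*

*(b) a deterministic causal controller.*

*Proof.* Let $L^\star\in\mathcal L$ attain $\rho_\star$, and write $M_\star=M_\star(L^\star)$. Choose $K^\star$ so that $G_\star\triangleq A_\star+BK^\star$ has spectral radius below $\lambda$. Define

$$a_\star(T)\triangleq\|G_\star^T\|+\sum_{j<T}\|G_\star^{T-1-j}BK^\star\|\,\|M_\star^j\|+2\|M_\star^T\|,$$

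where the superscripts involving $T$ are powers. Since $a_\star(T)=o(\lambda^T)$ and $\rho(M_\infty)<\lambda$, we can fix $N\ge2$ and $T=N+n$ such that

$$\max\big\{a_0(T),\ a_\infty(T),\ 4n\Lambda^{n+1}\|M_\infty^{N-1}\|\big\}\le\lambda^T/2.\tag{7}$$

The controller works in epochs of length $T$. It selects one of three modes from the size of the box at the start of the epoch. Counting time from that start, we show that

$$\mathbb E\|z_T\|\le\lambda^T\|z_0\|+\kappa\Delta,\qquad\max_{k\le T}\|z_k\|\le\kappa(\|z_0\|+\Delta).\tag{8}$$

Conditioning on the past and iterating (8) then gives (4).

*Small and large boxes.* Apply $L_k=L^\star$ and $u_k=K^\star c_k$. The second bound in (8) follows from (5).

Suppose first that $\Delta=0$. For $k\le T$, Lemma 1 and the definition of $b_\star$ give, uniformly as $\|z_0\|\to\star$,

$$\varepsilon_k=M_\star^k\varepsilon_0+o(\|z_0\|),\qquad x_{k+1}=G_\star x_k+BK^\star(c_k-x_k)+o(\|z_0\|).$$

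By (1), $\|z_T\|\le a_\star(T)\|z_0\|+o(\|z_0\|)$. So there are $0<r<R$ such that $\|z_T\|\le\lambda^T\|z_0\|$ holds with $\star=0$ when $\|z_0\|\le r$, and with $\star=\infty$ when $\|z_0\|\ge R$.

The closed-loop update of $(x,c,\varepsilon)$ is globally Lipschitz, and the noise terms enter it additively with size $O(\Delta)$. Over $T$ steps, noise therefore changes $z_T$ by at most $\kappa\Delta$. This proves (8) in these two modes.

*Intermediate boxes.* Let $r<\|z_0\|<R$. Use the gain $L^\infty$ and the inputs

$$u_k=t_k\bar u\quad(0\le k\le N-2),\qquad u_{N-1}=0,\qquad(u_N,\dots,u_{T-1})=U(c_N),$$

where $t_k$ is generated from $\omega_k$ with a law to be specified. Put $\sigma=\sum_{j=0}^{N-2}\mathbf 1^\top M_\infty^j\mathbf 1$, and choose $\eta>0$ with

$$2\Lambda^n\sigma\eta\le\lambda^Tr/2.\tag{9}$$

Since $y_k-Du_k=g(x_k)+Vv_k$, equation (3) shows that $z_{k+1}=\tilde z_k+t_k\theta$. Here the box $\tilde z_k$ has width $\varepsilon_{k+1}$ and is determined by $\omega_0,\dots,\omega_{k-1}$.

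We choose the laws recursively. Suppose that $t_0,\dots,t_{k-1}$ have finitely many values. By (5), there is a constant $R_k$ with $\|\tilde z_k\|\le R_k$ whenever $\|z_0\|\le R$ and $\Delta\le1$. Take the law of $t_k$ from Definition 4, with parameters $R_k$ and $\eta/\ell$.

For every $\Delta$, (5) and Lemma 4 now give $\max_{k\le T}\|z_k\|\le\kappa(1+\Delta)$. Since $\|z_0\|>r$, this proves the second bound in (8). It also proves the first when $\Delta>1$.

Let $\Delta\le1$ and $d=d_{L^\infty}$. Every vertex of $\tilde z_k$ has norm at most $R_k$, so (6) gives

$$\mathbb E_k\,\varepsilon_{k+2}\le M_\infty\varepsilon_{k+1}+\eta\mathbf 1+d,\qquad 0\le k\le N-2.$$

In terms of $P_k\triangleq\mathbf 1^\top M_\infty^{N-k}\varepsilon_k$, this implies

$$\mathbb E_kP_{k+2}\le P_{k+1}+\mathbf 1^\top M_\infty^{N-k-2}(\eta\mathbf 1+d).\tag{10}$$

Summing, and using (1) and (5),

$$\mathbb E\|\varepsilon_N\|\le\mathbb EP_N\le P_1+\sigma\eta+\kappa\Delta\le2n\Lambda\|M_\infty^{N-1}\|\,\|z_0\|+\sigma\eta+\kappa\Delta .$$

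The last $n$ inputs take the noise-free plant from $c_N$ to zero. Hence $\|x_T\|\le\Lambda^n\|x_N-c_N\|+\kappa\Delta$. Also $\|\varepsilon_T\|\le\Lambda^n\|\varepsilon_N\|+\kappa\Delta$, so

$$\|z_T\|\le2\Lambda^n\|\varepsilon_N\|+\kappa\Delta.$$

The factor $2\Lambda^n$ does not depend on how far the dither moved the box. Together with (7) and (9), the last two displays give (8). This proves (a).

For (b), a causal controller knows $\tilde z_k$ before it chooses $u_k$. Among the finitely many values of $t_k$, it takes one that minimizes $P_{k+2}$. A minimum is at most a mean, so (10) holds without the expectation. The rest of the proof is unchanged. ∎

**Corollary 1 (Exact Separation Principle).** *Let Assumptions 1–3 hold, and consider either class of controllers in Theorem 2.*

*(a) The framer with a constant gain $L$ can be stabilized if and only if $(A_0,B)$ is stabilizable and both $M_0(L)$ and $M_\infty(L)$ are Schur.*

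*(b) The framer can be stabilized with gains from some bounded set if and only if $(A_0,B)$ is stabilizable and, for each $\star\in\{0,\infty\}$, there are a positive diagonal matrix $Q$ and a matrix $Y$ with*

$$\mathbf 1^\top\big(|QA-YC|+Q|A_\star-A|+|Y|\,|C_\star-C|\big)<\mathbf 1^\top Q.\tag{11}$$

*In that case the two gains $L^\star=Q^{-1}Y$ suffice.*

*Proof.* By Theorems 1 and 2, stabilizability is equivalent to $\lambda^*<1$. This gives (a). A nonnegative matrix $M$ is Schur exactly when $\mathbf 1^\top QM<\mathbf 1^\top Q$ for some positive diagonal $Q$. For $M=M_\star(L)$ and $Y=QL$, this is (11). Every bounded set of gains lies in a compact product set, and the proof of Theorem 2 works with any two gains satisfying $\rho(M_\star(L^\star))<\lambda$. This gives (b). ∎

With slack variables for the absolute values, (11) is a linear feasibility problem.

**Remark 1.** Randomization does not weaken the enclosure, since $x_k\in z_k$ holds for every realization. However, Theorem 2 optimizes only the rate. Lemma 3 gives no bound on the dither amplitude, and we do not claim that the constant in (4) is small.

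For Lur'e-type nonlinearities the dither is explicit, and it can be added to any feedback law.

**Proposition 2 (Uniform Dither).** *Suppose that $b_\infty(x)=\sum_ja_j\sigma_j(q_j^\top x)$ is a finite sum with bounded continuous scalar functions $\sigma_j$. Let $\theta=B\bar u$ satisfy $q_j^\top\theta\ne0$ for all $j$. Then $\theta$ is averaging.*

*Moreover, fix $L$ with $M_\infty(L)$ Schur. Let $u_k=u_k'+t_k\bar u$, where $u_k'$ is any function of past data and the $t_k$ are independent and uniform on $[-\tau,\tau]$. Then, as $\tau\to\infty$,*

$$\limsup_{k\to\infty}\big\|\mathbb E\varepsilon_k-(I-M_\infty(L))^{-1}d_L\big\|=O(\|d_L\|/\tau).$$

*Proof.* For $\alpha\ne0$, the derivative of $s\mapsto\mathbb E\sigma_j(s+\alpha t_k)$ is $[\sigma_j(s+\alpha\tau)-\sigma_j(s-\alpha\tau)]/(2\alpha\tau)$. Hence $x\mapsto\mathbb Eb_\infty(x+t_k\theta)$ has Lipschitz constant at most $\Gamma/\tau$, where

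$$\Gamma=\sum_j\frac{\|a_j\|\,\|q_j\|_1\sup|\sigma_j|}{|q_j^\top\theta|}.$$

Since $b_\infty$ is Lipschitz, rounding $t_k$ to a fine grid proves the first claim.

For $k\ge1$, (6) gives

$$|\mathbb E\varepsilon_{k+1}-M_\infty(L)\mathbb E\varepsilon_k-d_L|\le(\ell\Gamma/\tau)\mathbf 1\mathbf 1^\top\mathbb E\varepsilon_k .$$

The matrix $M_\infty(L)+(\ell\Gamma/\tau)\mathbf 1\mathbf 1^\top$ is Schur for large $\tau$, so $\limsup_k\|\mathbb E\varepsilon_k\|=O(\|d_L\|)$. Substituting this bound on the right proves the second claim. ∎

Thus the steady-state bound $(I-\overline M)^{-1}d_L$ is replaced, in the mean, by approximately $(I-M_\infty)^{-1}d_L$.

### D. Sharpness

**Theorem 3.** *For each of the following statements, there is a smooth plant with a constant gain that satisfies Assumptions 1–2, has $\lambda^*<1$, and has the stated property with zero noise.*

*(a) The pair $(A_\infty,B)$ is controllable, but from some initial box no input sequence makes the width tend to zero.*

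*(b) We have $B=I_4$, so Theorem 2 applies. Yet there is an initial box in which, for every deterministic strictly causal controller, some $x_0$ gives $x_k\not\to0$.*

*Proof of (a).* Let $\mathcal I=[-0.01,0.01]+\mathbb Z$. Choose smooth functions $h_0$ and $s$, both vanishing at zero, such that:

- $h_0'$ is 1-periodic with mean $0.2$, is at least $0.1$ everywhere, and is at least $2$ on $\mathcal I$;
- $s(x+1)=s(x)+1$, $\min s'=-1$, and $s'(x)\ge20$ whenever $s(x)\notin\mathcal I$.

Such an $s$ stays near one integer and then climbs steeply to the next. In both cases, $s(x)\in\mathcal I$ and $s(x)\notin\mathcal I$, we have $(2+s'(x))\,h_0'(s(x))\ge2$.

For nondecreasing $h$, define

$$\Psi_h(c,a)\triangleq h\big(s(c+a/2)+a\big)-h\big(s(c-a/2)-a\big).$$

This is nondecreasing in $a$. By Taylor's formula, $\Psi_{h_0}(c,a)\ge2a-O(a^2)$ uniformly in $c$. So some $a_0>0$ satisfies $\Psi_{h_0}(c,a_0)\ge3a_0/2$ for all $c$.

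Modify $h_0$ in a small neighborhood of zero to obtain a smooth nondecreasing $h$ that vanishes near zero and satisfies $|h-h_0|\le a_0/4$. Then $\Psi_h(c,a_0)\ge a_0$ for all $c$.

Take $f(x)=(h(x_2),s(x_1))$, $B=e_1$, $g=0$, $C=0$ and $L=0$. Let $A$ be the entrywise minimum of $J_f$. Then

$$A=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\qquad A_\infty=\begin{bmatrix}0&0.2\\1&0\end{bmatrix},\qquad M_\infty=\begin{bmatrix}0&0.2\\3&0\end{bmatrix}.$$

The pair $(A_\infty,B)$ is controllable. Both $A_0$ and $M_0$ are nilpotent, so $\lambda^*=\sqrt{0.6}$. On the other hand, (3) gives $\varepsilon_{1,k+2}=\Psi_h(c_{1,k},\varepsilon_{1,k})$. If $\varepsilon_{1,0}\ge a_0$, then $\varepsilon_{1,2k}\ge a_0$ for all $k$ and all inputs.

*Proof of (b).* Fix an integer $q\ge200$. Put $\nu(t)=\sin(4\pi qt)$ and $\alpha=4\pi q+4$. Choose smooth functions $\chi,s,h$ such that:

- $\chi$ is $q^2$-periodic, $0\le\chi\le1$, $|\chi'|\le2$, $\chi=1$ on $[2,3]$, and $\chi=0$ on $[0,1]\cup[4,q^2]$;
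- $s(0)=0$, $s'$ is $q^2$-periodic, $0\le s'\le\alpha$, $s'=\alpha$ on $[1,4]$, and $s'=0$ on $[5,q^2]$;
- $h$ is $\mathbb Z^2$-periodic and equals $qi+j$ on the square $(i/q,j/q)+[0,1/(2q)]^2$, for $0\le i,j<q$.

Write $\xi=x_1+x_2+x_3$, and let

$$f(x)=\begin{bmatrix}s(\xi)+\chi(\xi)\nu(x_1)\\ s(\xi)+\chi(\xi)\nu(x_2)\\ s(\xi)-\chi(\xi)(\nu(x_1)+\nu(x_2))+x_4\\ h(x_1,x_2)\end{bmatrix},\qquad g(x)=x_4,\quad B=I_4,\quad D=0.$$

Let $A$ be the entrywise minimum of $J_f$, and take $C=e_4^\top$ and $L=e_3$.

By the choice of $\alpha$, the upper left $3\times3$ block of $J_f$ is nonnegative. It vanishes at zero, so the same block of $A$ is zero. Both $M_0$ and $M_\infty$ have a zero fourth column. Their upper left blocks are $0$ and $\bar s\,\mathbf 1\mathbf 1^\top$, where $\bar s\le5\alpha/q^2$ is the mean of $s'$. Also $A_0=e_3e_4^\top$ is nilpotent. Hence

$$\lambda^*=3\bar s\le15\alpha/q^2<0.95.$$

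Now fix a deterministic strictly causal controller, and take $z_0=[-q^2,q^2]^4$. Writing $\tilde u_k$ for the sum of the first three inputs, we have

$$\xi_{k+1}=3s(\xi_k)+y_k+\tilde u_k,\qquad y_{k+1}=h(x_{1,k},x_{2,k})+u_{4,k}.\tag{12}$$

Let $Z=[2,3]+q^2\mathbb Z$ and $\mathcal J=\{0,\dots,q^2-1\}$. Every real number can be moved into $Z$ by adding an element of $\mathcal J$. We construct nested nonempty compact sets $\mathcal S_k\subset z_0$ of initial states with two properties:

1. The values $y_0,\dots,y_k$ and $\xi_0,\dots,\xi_{k+1}$ are constant on $\mathcal S_k$, and these $\xi_j$ lie in $Z$.
2. As $x_0$ ranges over $\mathcal S_k$, the pair $(x_{1,k},x_{2,k})$ covers a translate of $[-1,1]^2$.

The input $u_0$ does not depend on $x_0$. Choose $j\in\mathcal J$ with $3s(2)+j+\tilde u_0\in Z$, and let $\mathcal S_0=\{x:|x_1|,|x_2|\le1,\ \xi=2,\ x_4=j\}$.

Given $\mathcal S_k$, strict causality makes $u_0,\dots,u_{k+1}$ constant on it. Choose $j\in\mathcal J$ with

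$$3s(\xi_{k+1})+j+u_{4,k}+\tilde u_{k+1}\in Z.$$

The square in property 2 contains an integer translate $\mathcal Q$ of the small square on which $h=j$. Let $\mathcal S_{k+1}$ be the part of $\mathcal S_k$ on which $(x_{1,k},x_{2,k})\in\mathcal Q$. It is compact because the inputs are constant on $\mathcal S_k$. Property 1 follows from (12). Property 2 follows because $\chi(\xi_k)=1$ and $\nu$ maps each side of $\mathcal Q$ onto $[-1,1]$.

Any $x_0\in\bigcap_k\mathcal S_k$ has $\xi_k\in Z$, and so $|\xi_k|\ge2$, for all $k$. ∎

## V. Illustrative Examples

### A. A Framer That Needs Feedback

For $a>0$, consider

$$A=\begin{bmatrix}2&1\\0&0\end{bmatrix},\qquad\phi(x)=\begin{bmatrix}0\\a(x_2-\sin x_2)\end{bmatrix},\qquad B=e_2,\qquad C=e_1^\top,\qquad\psi=0.$$

Both $(A_0,B)$ and $(A_\infty,B)$ are controllable, and $e_2$ is averaging by Proposition 2. For every gain, the $(2,2)$ entries of $M_\infty$ and $\overline M$ are $a$ and $2a$. The gain $L=2e_1$ gives $\rho(M_0)=0$ and $\rho(M_\infty)=a$. So the framer can be stabilized exactly when $a<1$, whereas the comparison matrix requires $a<1/2$.

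For $0.83\le a<1$, no gain makes the width stable for all inputs. To see this, take zero input, zero noise, $x_0=0$ and a box centered at zero. The box stays centered at zero, and $\varepsilon_{2,k}\ge3\pi$ implies $\varepsilon_{2,k+1}\ge a(3\pi+2)\ge3\pi$. In this range the first design step of [1] is impossible, although Theorem 2 stabilizes the same framer.

### B. A Framer That No Feedback Stabilizes

The example in [1] has, reading the printed entry "01384" as $0.1384$,

$$A=\begin{bmatrix}.5&-.5975&.3735&.0457&.3575\\.25&.3&.4017&.1114&.0227\\.488&.1384&.25&.75&.75\\.3838&.0974&.5&.25&.5\\.0347&.1865&-.25&.5&.25\end{bmatrix},\qquad C=\begin{bmatrix}.5&.2&0&0&.3\\0&.2&.1&.3&0\end{bmatrix}.$$

With $s(t)=\sin t-t$, its nonlinearities are

$$\phi=\big(.1s(x_3),\,.2s(x_4),\,.3s(x_1),\,0,\,.1s(x_2)\big),\qquad\psi=\big(.1(\cos x_1-x_1),\,.2(\cos x_2+x_2)\big).$$

Let $p=(10,7,12,9,8)$ and $p'=(0.8,1)$. Sine and cosine vary by at most 2. So if $\varepsilon\ge tp$ with $t\ge1$, then at every center

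$$\delta^\phi\ge t\,(1,\,1.4,\,2.4,\,0,\,0.5),\qquad\delta^\psi\ge tp'.$$

Whenever $|\zeta|\le p$ and $|C\zeta|\le p'$, the triangle inequality gives $|A-LC|p+|L|p'\ge|A\zeta|$ for all $L$. Use

- $\zeta=(-1,-7,12,4,8)$ in rows 1, 3 and 4;
- $\zeta=(3,7,12,-6,-8)$ in row 2;
- $\zeta=(-4,-3,-12,9,8)$ in row 5.

This gives

$$\mathcal E_L(c,\varepsilon)\ge t\,(12.2,\,8.2,\,12.9,\,9.9,\,9.3)\ge1.07\,tp .$$

Letting $t\to\infty$ in Lemma 1 shows that $\rho(M_\infty(L))\ge1.07$ for every $L$. Moreover, from the initial box $[-6,6]^5$ used in [1], we get $\varepsilon_k\ge1.07^kp$ for all inputs and gains. The stable behavior reported there is therefore not consistent with the data as printed.

## VI. Conclusion and Future Work

For asymptotically linear bounded Jacobian plants, and almost every input matrix that makes the linearization at infinity controllable, the optimal stabilization rate of the mixed-monotone framer was shown to be $\max\{\rho_0,\rho_\infty,\rho_c\}$. The rate is approached by randomized strictly causal controllers in the mean, and by deterministic causal controllers in the worst case. Deterministic strictly causal controllers can fail altogether. Plants with no linearization at infinity, bounded inputs, and the trade-off between rate and noise attenuation remain open.

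## References

[1] M. Khajenejad, "Optimal dynamic control of bounded Jacobian discrete-time systems via interval observers," arXiv:2504.21832, 2025.

[2] M. Khajenejad and S. Z. Yong, "$\mathcal H_\infty$-optimal interval observer synthesis for uncertain nonlinear dynamical systems via mixed-monotone decompositions," arXiv:2203.07430, 2022.

[3] M. Khajenejad, T. Pati and S. Z. Yong, "Optimal interval observers for bounded Jacobian nonlinear dynamical systems," arXiv:2410.09279, 2024.

[4] D. Efimov, T. Raïssi and A. Zolghadri, "Control of nonlinear and LPV systems: interval observer-based framework," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[5] D. Ohlin, A. Rantzer and E. Tegling, "Positive observers revisited," arXiv:2603.22924, 2026.

[6] A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo, "A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

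[7] Y. Bar-Shalom and E. Tse, "Dual effect, certainty equivalence, and separation in stochastic control," *IEEE Trans. Automatic Control*, vol. 19, 1974.

[8] E. Yuceel, D. Liberzon and S. Mitra, "Active localization of unstable systems with coarse information," arXiv:2602.06191, 2026.

[9] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Automatic Control*, vol. 21, 1976.

[10] L. Iannelli, K. H. Johansson, U. T. Jönsson and F. Vasca, "Averaging of nonsmooth systems using dither," *Automatica*, vol. 42, 2006.

[11] F. Flandoli, B. Gess and M. Scheutzow, "Synchronization by noise for order-preserving random dynamical systems," arXiv:1503.08737, 2015.

[12] B. Wu, M. Cubuktepe and U. Topcu, "Switched linear systems meet Markov decision processes: stability guaranteed policy synthesis," arXiv:1904.11456, 2019.

[13] Yu. Nesterov and V. Yu. Protasov, "Optimizing the spectral radius," *SIAM J. Matrix Analysis and Applications*, vol. 34, 2013.

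[14] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, 1972.
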